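# An averaging proof of neural network approximation on the two-point compactification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stinchcombe (1999) determined which activation functions, bounded or not, give networks that uniformly approximate every continuous function on $[-\infty,+\infty]$. This note derives both the inside and the outside form of his theorem from one limit: the averages of $n$ equally spaced copies of any normalized sigmoid converge uniformly to a ramp. The proof uses neither duality nor measures, and no steepness parameter has to be fitted to the target. A second averaging argument proves his theorem on general inner functions without the Stone–Weierstrass theorem. That theorem needs a small additional hypothesis, as an example shows.

*Keywords:* Sigmoids; Cesàro means; Compactification; Universal approximation

## 1. Introduction

Single hidden layer feedforward (SLFF) networks built from a sigmoid can approximate, uniformly on the whole line, any continuous function with finite limits at $\pm\infty$. There are two standard explanations. One shows that no non-zero measure annihilates all of the networks. The other replaces the target by a staircase, replaces each step by a very steep sigmoid, and bounds the accumulated error.

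The explanation given here is that, for every bounded $\sigma$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$,

$$\frac1n\sum_{k=0}^{n-1}\sigma(nx-k)\longrightarrow \min\{\max\{x,0\},1\}\quad\text{uniformly on }\mathbb R. \tag{1}$$

This holds for the same reason that the averages of a null sequence tend to zero. Once the ramp on the right is available, a target is approximated by joining points on its graph with straight lines.

Section 2 states the main theorem of Stinchcombe (1999), his Theorems 2.1 and 2.1′, together with a single result that implies both. Section 3 treats his second theme, general inner functions on compact spaces. Section 4 compares the arguments with earlier ones, and the proofs are collected in Section 5. The main theorem needs only Section 5.1.

## 2. Approximation in one dimension

### 2.1. Definitions and notation

Write $C^1$ for the continuous functions on $\mathbb R$, the superscript being the dimension, and $\vec C^1$ for those with finite limits at both $-\infty$ and $+\infty$. The distance $d_\infty(f,h)=\sup_x|f(x)-h(x)|$ is allowed to be infinite. The metric $d_C$ is that of uniform convergence on compact sets.

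For a Borel function $g:\mathbb R\to\mathbb R$, the SLFF networks with activation $g$ form the space

$$S_g^1=\operatorname{span}\{x\mapsto g(wx+b): w,b\in\mathbb R\}.$$

Neither boundedness nor continuity of $g$ is assumed.

**Definition 2.1.** A set $S$ is **$d$-outside dense** for $C$ if every member of $C$ is a $d$-limit of members of $S$. It is **$d$-inside dense** for $C$ if these members can be taken from $S\cap C$.

**Definition 2.2.** A **generalized sigmoid** is a bounded Borel function whose limits at $-\infty$ and $+\infty$ exist and differ.

**Definition 2.3.** A vector space of functions on $\mathbb R$ is **invariant** if, along with $f$, it contains $x\mapsto f(wx+b)$ for all $w,b\in\mathbb R$.

### 2.2. Results

The inside and outside characterizations keep their original numbers.

**Theorem 2.1** (Stinchcombe). *The following are equivalent: (i) $S_g^1$ is $d_\infty$-inside dense for $\vec C^1$; (ii) some member of $S_g^1$ is a continuous generalized sigmoid.*

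**Theorem 2.1′** (Stinchcombe). *The following are equivalent: (i) $S_g^1$ is $d_\infty$-outside dense for $\vec C^1$; (ii) some uniform limit of members of $S_g^1$ is a continuous generalized sigmoid.*

Both follow from a statement that does not mention $g$.

**Theorem 2.2.** *A $d_\infty$-closed invariant space that contains a generalized sigmoid, continuous or not, contains $\vec C^1$.*

## 3. General inner functions

Let $K$ be a non-empty compact Hausdorff space and $\mathcal A$ a vector space of real functions on $K$. Put $g\circ\mathcal A=\{g\circ a:a\in\mathcal A\}$. For functions on $K$, closures and denseness refer to uniform convergence on $K$.

The next result is Theorem 5.1 of Stinchcombe (1999), with its first sentence added.

**Theorem 3.1.** *Assume that $g$ is continuous or that $\mathcal A$ contains the constants.*

*(a) Let $S_g^1$ be $d_C$-inside dense for $C^1$, and let $\overline{C(K)\cap\mathcal A}$ contain the constants and separate points. Then $\operatorname{span}(g\circ\mathcal A)$ is inside dense for $C(K)$.*

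*(b) Let $S_g^1$ be $d_C$-outside dense for $C^1$, and let $C(K)\cap\overline{\mathcal A}$ contain the constants and separate points. Then $\operatorname{span}(g\circ\mathcal A)$ is outside dense for $C(K)$.*

The addition does not affect Stinchcombe's corollaries, in which the inner functions include the constants. Some addition is necessary.

**Theorem 3.2.** *Both parts of Theorem 3.1 are false if its first sentence is deleted.*

The substance of Theorem 3.1 is the following fact. It is usually deduced from the Stone–Weierstrass theorem, but a weighted average and a geometric series are enough.

**Lemma A.** *If a vector space $\mathcal B\subset C(K)$ separates points, then $\operatorname{span}\{e^a:a\in\mathcal B\}$ is dense in $C(K)$.*

A continuous function on a compact interval extends to a member of $\vec C^1$. By Theorem 2.2, therefore, $S_g^1$ is $d_C$-outside dense for $C^1$ whenever $g$ is a generalized sigmoid. Taking $\mathcal A$ to be the affine functions on $K\subset\mathbb R^n$ in Theorem 3.1(b) then gives the classical one-hidden-layer approximation theorem from first principles.

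## 4. Earlier proofs and what is simpler here

Stinchcombe's proof of Theorem 2.1 follows the dual space method of Cybenko (1989). It rests on the Hahn–Banach theorem, the Riesz representation theorem, dominated convergence, and uniqueness of measures on a generating field. He obtains Theorem 2.1′ by a further approximation, and reports a longer proof of it by Huang and Babri. None of those four tools is used below.

The simplest earlier proof known to me is the staircase argument of Chen, Chen and Liu (1990, 1995). A version is given by Costarelli and Spigler (2013), whose method Bryant, Woodcock and Foster (2025) chose for formal verification. In outline, it has four steps.

1. Choose $m$ knots $t_j$ so that the increments $c_j$ of the target $f$ are small.
2. Choose a steepness $\lambda$, depending on $m$, on the spacing of the knots and on the tails of $\sigma$. It must put each $\sigma(\lambda(x-t_j))$ within about $1/m$ of a unit step, except near its own knot.
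3. Locate $x$ among the knots, and divide $f(t_0)+\sum_jc_j\sigma(\lambda(x-t_j))$ into distant and nearby terms.
4. Control the distant terms by the choice of $\lambda$, and the nearby terms by the smallness of the $c_j$.

The present proof keeps step 1, but uses it only for linear interpolation. Steps 2–4 are replaced by the one-parameter limit (1), in which the target does not appear. No steepness has to be selected, no output weight has to be bounded, and no individual unit has to meet a tolerance that shrinks with the number of units. The resulting networks are also different: the weights in (1) are the same for every normalized sigmoid, however slowly it approaches its limits.

The ingredients have precedents. The closest is Lemma A.2 of Hornik, Stinchcombe and White (1989), which approximates a continuous monotone sigmoid by an equally weighted sum of copies of another monotone sigmoid. Its steepness is still tuned as in step 2. Nair and Hinton (2010) observed that a sum of unit translates of the logistic function resembles a rectified linear unit. Sums of rescaled translates on a grid occur in the operators of Cardaliaguet and Euvrard (1992). Reducing an approximation theorem to one piecewise linear function is the device of Lebesgue (1898). What this note contributes is the use of (1), for an arbitrary bounded sigmoid, as the only estimate involving the activation function in the full characterization.

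For Theorem 3.1, Stinchcombe applies the Stone–Weierstrass theorem to cosines. The corresponding use of exponentials is also standard (Diaconis and Shahshahani, 1984; Ismailov, 2026). The weighted average in the proof of Lemma A is the Gaussian kernel smoother of Nadaraya (1964) and Watson (1964), and inversion by a geometric series is classical. The advantage claimed for that proof is that it is short and self-contained. It is of course longer than a citation of Stone–Weierstrass. For comparison, the elementary arguments of Monico (2024) and Sung (2026) on compact subsets of $\mathbb R^n$ use three and two hidden layers respectively.

## 5. Proofs

### 5.1. The characterization

Write $x_+=\max\{x,0\}$, and let $r(x)=x_+-(x-1)_+$ be the ramp in (1).

**Proof of Theorem 2.2.** Let $V$ be the space and $\sigma\in V$ the sigmoid. Taking $w=0$ and $\sigma(b)\ne0$ shows that $V$ contains the constants. We may therefore assume that $\sigma$ has limit $0$ at $-\infty$ and limit $1$ at $+\infty$. Then $\eta=\sigma-r$ is bounded and tends to $0$ at $\pm\infty$.

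*The ramp is in $V$.* The sum $\sum_{k=0}^{n-1}r(nx-k)$ telescopes to $(nx)_+-(nx-n)_+=n\,r(x)$. Given $\varepsilon>0$, we have $|\eta|\le\varepsilon$ outside an interval of some finite length $L$. That interval contains at most $L+1$ of the points $nx-k$. Hence, for all $x$,

$$\left|\frac1n\sum_{k=0}^{n-1}\sigma(nx-k)-r(x)\right|=\left|\frac1n\sum_{k=0}^{n-1}\eta(nx-k)\right|\le\varepsilon+\frac{L+1}{n}\sup|\eta|. \tag{2}$$

This proves (1), so $r\in V$.

*Ramps suffice.* Let $f\in\vec C^1$ and $\varepsilon>0$. Since $f$ has limits at $\pm\infty$ and is uniformly continuous on bounded intervals, some $t_0<\dots<t_m$ cut the line into closed intervals, two of them unbounded, on each of which $f$ varies by at most $\varepsilon$. The linear interpolant

$$p(x)=f(t_0)+\sum_{j=1}^m\bigl(f(t_j)-f(t_{j-1})\bigr)\,r\!\left(\frac{x-t_{j-1}}{t_j-t_{j-1}}\right) \tag{3}$$

belongs to $V$. On each of the intervals, $p(x)$ is a convex combination of values that $f$ takes there, so $d_\infty(p,f)\le\varepsilon$. Thus $f\in V$. ∎

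**Proof of Theorems 2.1 and 2.1′.** The spaces $S_g^1\cap\vec C^1$ and $S_g^1$ are invariant. So are their $d_\infty$-closures, because linear combinations and substitutions preserve uniform convergence. Applying Theorem 2.2 to these two closures gives (ii)⇒(i) in the two theorems.

Conversely, (i) of Theorem 2.1 provides $h\in S_g^1\cap\vec C^1$ with $d_\infty(h,r)<1/2$. The two limits of $h$ lie on opposite sides of $1/2$, so $h$ is a continuous generalized sigmoid. Under (i) of Theorem 2.1′, the ramp itself is the required uniform limit. ∎

### 5.2. Inner functions

**Proof of Lemma A.** The space $E=\operatorname{span}\{e^a:a\in\mathcal B\}$ contains $1$ and is closed under products. Fix $f\in C(K)$ and $\varepsilon>0$, and consider the compact set

$$D=\{(x,y)\in K\times K:|f(x)-f(y)|\ge\varepsilon\}.$$

For each pair in $D$, some member of $\mathcal B$ takes values more than $2$ apart at the two points. This is an open condition, so compactness yields $\mathbf a=(a_1,\dots,a_m)\in\mathcal B^m$ with $|\mathbf a(x)-\mathbf a(y)|>2$ on $D$, in the Euclidean norm. Compactness of $K$ gives $y_1,\dots,y_N$ such that every $\mathbf a(x)$ is within $1$ of some $\mathbf a(y_l)$.

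For $\lambda>0$, define members of $E$ by

$$u_i(x)=\exp\bigl(2\lambda\,\mathbf a(x)\cdot\mathbf a(y_i)-\lambda|\mathbf a(y_i)|^2\bigr),\qquad P=\sum_i f(y_i)u_i,\qquad Q=\sum_i u_i.$$

Given $x$, choose $l$ as above. If $(x,y_i)\in D$, then

$$\frac{u_i(x)}{Q(x)}\le\frac{u_i(x)}{u_l(x)}=\exp\bigl(\lambda|\mathbf a(x)-\mathbf a(y_l)|^2-\lambda|\mathbf a(x)-\mathbf a(y_i)|^2\bigr)\le e^{-3\lambda}.$$

The positive weights $u_i/Q$ sum to $1$, so

$$|P/Q-f|\le\varepsilon+2Ne^{-3\lambda}\max|f|. \tag{4}$$

Fix $\lambda$ so that the right side is less than $2\varepsilon$, and put $c=1/\max Q$. Since $\min Q>0$, the series

$$P/Q=\sum_{k\ge0}cP(1-cQ)^k$$

converges uniformly. Its partial sums belong to $E$, which completes the proof. ∎

**Proof of Theorem 3.1.** In case (a), let $\mathcal A_0=C(K)\cap\mathcal A$ and let $W$ be the closure of $C(K)\cap\operatorname{span}(g\circ\mathcal A)$. In case (b), let $\mathcal A_0=\mathcal A$ and let $W$ be the closure of $\operatorname{span}(g\circ\mathcal A)$. In both cases $\mathcal B=C(K)\cap\overline{\mathcal A_0}$ is a vector space that contains the constants and separates points. By Lemma A, it suffices to show that $e^a\in W$ for each $a\in\mathcal B$.

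Choose $a_j\in\mathcal A_0$ converging uniformly to $a$. Choose $h_j\in S_g^1$, continuous in case (a), converging to $\exp$ uniformly on compact sets.

If $\mathcal A$ contains the constants, then $h_j\circ a_j\in W$. The $a_j$ are eventually uniformly bounded, so $h_j\circ a_j\to e^a$ uniformly.

If $g$ is continuous, then $g\circ a_j\to g\circ a$ uniformly, so $g\circ a\in W$. The same applies to every $wa+b\in\mathcal B$. Hence $h_j\circ a\in W$, and $h_j\circ a\to e^a$ uniformly. ∎

**Proof of Theorem 3.2.** Let $K=[0,1]$, and let $\mathcal A$ consist of the real polynomials that vanish at $2$. It separates points, and its closure contains $1=\lim_n(1-(x/2)^n)$. Its non-zero members are non-constant.

Choose numbers $\theta_1,\theta_2,\dots$ algebraically independent over $\mathbb Q$. After adding a suitable rational to each, we may assume that they form a dense subset of $(0,1)$. Define a Borel function $q$ to be $k$ on $\theta_k+\mathbb Z$ and $0$ elsewhere, and put $g=\exp+q$. Then $g(t+1)-g(t)=(e-1)e^t$. Thus $S_g^1$ contains every $e^{wt}$, and it is $d_C$-inside dense for $C^1$ by Lemma A. The hypotheses in both (a) and (b) hold.

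Both conclusions fail if every non-constant $h\in\operatorname{span}(g\circ\mathcal A)$ is unbounded. To prove this, write $h=\sum_{j=1}^J\beta_j\,g\circ a_j$ with the $a_j$ distinct, $\beta_1\ne0$ and $a_1\ne0$. Let $F$ be the field generated by the coefficients of the $a_j$. The integers $n-\operatorname{trdeg}_F F(\theta_1,\dots,\theta_n)$ are non-decreasing and at most $\operatorname{trdeg}_{\mathbb Q}F<\infty$. They are therefore constant from some $n_0$ on. It follows that the $\theta_k$ with $k>n_0$ are algebraically independent over $F_0=F(\theta_1,\dots,\theta_{n_0})$.

By denseness, for infinitely many $k>n_0$ there is an $x_k\in K$ with $a_1(x_k)\in\theta_k+\mathbb Z$. This $x_k$ is transcendental over $F_0$ and algebraic over $F_0(\theta_k)$. Suppose that $a_j(x_k)\in\theta_l+\mathbb Z$ for some $j\neq1$ and some $l$. Then $a_j\ne0$, and there are three cases.

- If $l\le n_0$, then $x_k$ is algebraic over $F_0$.
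- If $l=k$, the non-constant polynomial $a_1-a_j$ takes an integer value at $x_k$, so again $x_k$ is algebraic over $F_0$.
- If $l>n_0$ and $l\ne k$, then $\theta_l$ is algebraic over $F_0(\theta_k)$.

Each case is a contradiction. Hence $h(x_k)=\beta_1k+\sum_j\beta_je^{a_j(x_k)}$, which is unbounded in $k$. ∎

## References

Bryant, D., Woodcock, J., & Foster, S. (2025). The sigmoid function and the universal approximation theorem. *Archive of Formal Proofs*.

Cardaliaguet, P., & Euvrard, G. (1992). Approximation of a function and its derivative with a neural network. *Neural Networks, 5*, 207–220.

Chen, T.-P., Chen, H., & Liu, R.-W. (1990). A constructive proof of Cybenko's approximation theorem and its extensions. *Computing Science and Statistics, Proceedings of the 22nd Symposium on the Interface*, 163–168.

Chen, T.-P., Chen, H., & Liu, R.-W. (1995). Approximation capability in $C(\bar{\mathbb R}^n)$ by multilayer feedforward networks and related problems. *IEEE Transactions on Neural Networks, 6*, 25–30.

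Costarelli, D., & Spigler, R. (2013). Constructive approximation by superposition of sigmoidal functions. *Analysis in Theory and Applications, 29*, 169–196.

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems, 2*, 303–314.

Diaconis, P., & Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing, 5*, 175–191.

Hornik, K., Stinchcombe, M., & White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks, 2*, 359–366.

Ismailov, V. (2026). Universality of shallow and deep neural networks on non-Euclidean spaces. arXiv:2602.23381.

Lebesgue, H. (1898). Sur l'approximation des fonctions. *Bulletin des Sciences Mathématiques, 22*, 278–287.

Monico, C. (2024). An elementary proof of a universal approximation theorem. arXiv:2406.10002.

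Nadaraya, E. A. (1964). On estimating regression. *Theory of Probability and Its Applications, 9*, 141–142.

Nair, V., & Hinton, G. E. (2010). Rectified linear units improve restricted Boltzmann machines. *Proceedings of the 27th International Conference on Machine Learning*, 807–814.

Stinchcombe, M. B. (1999). Neural network approximation of continuous functionals and continuous functions on compactifications. *Neural Networks, 12*, 467–477.

Sung, C. (2026). Geometric separation and constructive universal approximation with two hidden layers. arXiv:2602.12482.

Watson, G. S. (1964). Smooth regression analysis. *Sankhyā, Series A, 26*, 359–372.
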